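\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}

\title{\bf Short Proofs of the Stability Estimates for the Boundary-Controlled
Kuramoto-Sivashinsky Equation Under Intermittent Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maghenem, Prieur, and Witrant introduced two boundary controllers for the
nonlinear Kuramoto-Sivashinsky equation when two sub-domains are measured in
periodic alternation. We give short, self-contained proofs of both of their
stability theorems, based on one energy balance for the state minus a constant.
For the first controller, with three misprints corrected, we obtain
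$\mathcal L^2$ global exponential stability under the original gain condition,
and also under an explicit tuning that involves no eigenvalue. For the second,
we prove a single estimate for forward complete solutions. It implies the three
original conclusions, together with practical stability, which had been left
open. As in the original work, the results concern the regular closed-loop
solutions that exist, and existence is not asserted.
\end{abstract}

\section{Introduction}

The feedback laws that can be used for a partial differential equation depend on
where, and when, its state is observed. If several sensors share a channel, or if
one sensor travels across the domain, the controller sees only a part of the
state at any instant. It must then make up for the growth of each part during the
time in which that part was hidden.

For the Kuramoto-Sivashinsky equation, boundary feedback yields global stability
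in \cite{LK} when the destabilizing coefficient is small. Larger coefficients are
treated, locally in the state, in \cite{CL,Lh}. Intermittent sensing with an
arbitrary coefficient is studied by Maghenem, Prieur, and Witrant in \cite{MPW}.
Their feedback exploits the cubic boundary term that convection produces in the
energy balance, a term already used in \cite{Kr,LK}. They state two main results.
Feedback at the two extremities gives $\mathcal L^2$ global exponential stability
\cite[Theorem 1]{MPW}. Feedback at one extremity and at an interior point gives
practical attractivity, boundedness, and ultimate boundedness, all semi-globally
\cite[Theorem 2]{MPW}. Both proofs start from a fourth-order eigenvalue problem
and a cubic interpolation of the boundary values. The second continues with an
identity for an unmeasured third derivative, an integration by parts in time, a
Gronwall-Bellman estimate, and one argument for each of the three properties.

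The closest later work that we know is \cite{BMWP}, which develops an adaptive
version of the first controller for a perturbed equation. Lemma 1 therein already
gives an eigenvalue-free Lyapunov inequality, with a constant that depends on the
length of the sub-domain. That work sets the state to zero at the interior point,
so it does not cover the second controller.

In this paper, we reprove both theorems of \cite{MPW} from two observations.
First, the slope of the state vanishes at the ends of each sub-domain. The
interior terms of the energy balance can therefore be bounded by completing a
square, whatever the inputs are. Second, while the left sub-domain is hidden, the
second controller imposes the same constant value at both of its ends.
Subtracting this value from the state removes every boundary term.

The first observation reduces the first theorem to a scalar periodic inequality.
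A shortened form of the cubic interpolation of \cite{MPW} is needed only to
recover their exact constants on sub-domains so short that no feedback is
required; we prove it in full. The larger saving is in the second theorem, where
the steps listed above are replaced by a geometric series. This also yields
practical stability and a threshold for the first gain that depends neither on
the second gain nor on the data. Like the results of \cite{MPW}, ours are
estimates along regular solutions, which are taken forward complete in the second
theorem; see Remarks \ref{rem:sol} and \ref{rem:exist}.

Section \ref{sec:pb} describes the setting, and Section \ref{sec:gen} gives the
energy balance. The two controllers are analyzed in Sections \ref{sec:one} and
\ref{sec:two}. All the lemmas are proved in the Appendix.

\textbf{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the
$\mathcal L^2$ norm and inner product on the interval where the functions are
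defined. The space $H^2_o(a,b)$ consists of the $z\in H^2(a,b)$ with $z=z_x=0$ at
$a$ and $b$. We let $[f]_a^b:=f(b)-f(a)$, and we omit the space or the time
argument when no confusion can arise. A class $\mathcal K$ function is a
continuous increasing map of $\mathbb R_{\ge0}$ to itself that vanishes at zero.

\section{Problem Formulation}\label{sec:pb}

Let $\lambda_1\ge0$ and $0<Y<L$. The state $u$ on $[0,L]$ is described by its
restrictions $w$ to $[0,Y]$ and $v$ to $[Y,L]$, which obey
\[
\Sigma:\ \left\{
\begin{aligned}
w_t&=-ww_x-\lambda_1w_{xx}-w_{xxxx} && x\in(0,Y),\\
v_t&=-vv_x-\lambda_1v_{xx}-v_{xxxx} && x\in(Y,L).
\end{aligned}\right.
\]

\subsection{Intermittent Sensing}

Given instants $0=t_1<t_2<\cdots$, the controller has access to $w$ on $I_1$ and
to $v$ on $I_2$, where
\[
I_1:=\bigcup_{k\ge1}[t_{2k-1},t_{2k}),\qquad
I_2:=\bigcup_{k\ge1}[t_{2k},t_{2k+1}).
\]

\begin{assumption}\label{ass}
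The intervals forming $I_1$ have a common length $\bar T_1>0$, and those forming
$I_2$ have a common length $\bar T_2>0$. We let $T:=\bar T_1+\bar T_2$.
\end{assumption}

\subsection{Boundary Control}

The inputs $(u_1,u_2,u_3)$ enter through
\begin{equation}\label{bc}
\begin{gathered}
w(0)=u_1,\qquad w(Y)=v(Y)=u_2,\qquad v(L)=u_3,\\
w_x(0)=w_x(Y)=v_x(Y)=v_x(L)=0.
\end{gathered}
\end{equation}

\begin{definition}\label{def:sol}
A solution is a continuous map $u=(w,v)$ from an interval
$\dom u\subset\mathbb R_{\ge0}$ to $\mathcal L^2(0,Y)\times\mathcal L^2(Y,L)$,
together with inputs, such that:
\begin{itemize}
\item away from the instants $t_i$, this map is locally absolutely continuous,
its values lie in $H^4(0,Y)\times H^4(Y,L)$, and the inputs are continuous;
\item $\Sigma$, \eqref{bc}, and the feedback law in use hold for almost all $t$.
\end{itemize}
The solution is \emph{complete} if $\dom u$ is unbounded.
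\end{definition}

\begin{remark}\label{rem:sol}
In \cite[Definition 1]{MPW}, the maps $w(x,\cdot)$ and $v(x,\cdot)$ are locally
absolutely continuous, so the inputs are continuous at all times. We also allow
the inputs to jump when the sensor switches. Absolute continuity with values in
$\mathcal L^2$ makes explicit the regularity needed to differentiate under the
integral sign, as is done in \cite[Lemma 1]{MPW}. With this understood,
Definition \ref{def:sol} includes the solutions considered there.
\end{remark}

\section{General Approach}\label{sec:gen}

We use the energies $V_1:=\frac12\|w\|^2$ and $V_2:=\frac12\|v\|^2$, and we let
\[
c:=\frac{\lambda_1^2}{4},\qquad
Q(z):=\lambda_1\|z_x\|^2-\|z_{xx}\|^2,\qquad
F(q,\zeta):=\frac{q^3}{3}+q\zeta .
\]

\begin{lemma}\label{lem:energy}
Along a solution, let $(z,a,b)$ be $(w,0,Y)$ or $(v,Y,L)$. Let $r\in\mathbb R$
and $y:=z-r$. Then, for almost all $t$,
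\[
\frac12\frac{d}{dt}\|y\|^2
=Q(z)-\Big[\frac{y^3}{3}+\frac{ry^2}{2}+yy_{xxx}\Big]_a^b
\qquad\text{and}\qquad Q(z)\le c\|y\|^2 .
\]
\end{lemma}

The choice $r=0$ gives
\begin{equation}\label{bal}
\begin{aligned}
\dot V_1&=Q(w)+F(u_1,w_{xxx}(0))-F(u_2,w_{xxx}(Y)), & Q(w)&\le2cV_1,\\
\dot V_2&=Q(v)+F(u_2,v_{xxx}(Y))-F(u_3,v_{xxx}(L)), & Q(v)&\le2cV_2.
\end{aligned}
\end{equation}

\begin{remark}
Both devices in Lemma \ref{lem:energy} are classical for the periodic equation.
The bound on $Q$ is its usual energy estimate, and measuring the energy relative
to a background profile goes back at least to \cite{NST}. For comparison,
\cite[Lemma 1]{BMWP} allows a variable coefficient and, for a constant one, bounds
the growth rate of $V_1$ by
$2(\lambda_1+\frac12)(\lambda_1+\frac12+12/Y^2)$ in place of $2c=\lambda_1^2/2$.
\end{remark}

The switching is handled by the following elementary fact.

\begin{lemma}\label{lem:per}
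Let $M\ge0$ and $\sigma>0$. If $g\le M$ is a $T$-periodic step function whose
mean is at most $-\sigma$, then
\[
\exp\int_\tau^t g\le e^{(M+\sigma)T}e^{-\sigma(t-\tau)}\qquad\forall\,t\ge\tau .
\]
\end{lemma}

\section{Main Result 1: Control at $x=0$ and $x=L$}\label{sec:one}

\subsection{Control Design}

Consider gains $\alpha_1,\alpha_2>0$ and parameters $\theta\in\mathbb R$ and
$A_1,A_2\ge0$. For $i\in\{1,2\}$ and $V\ge0$, let
\[
\mu_i:=\alpha_i+2\theta,\qquad l_i(V):=V^2/3+A_iV+\mu_i,
\]
and let $k_i(V)$ be any number $k$ such that
\begin{equation}\label{kdef}
k^3/3+(A_i+1)k^2+l_i(V)^2\le-\mu_iV .
\end{equation}
Every sufficiently negative $k$ qualifies. Define
\[
\psi_i(V,\zeta):=
\begin{cases}
-V\sign\zeta & \text{if } |\zeta|\ge l_i(V),\\
k_i(V) & \text{otherwise}.
\end{cases}
\]
The first controller of \cite{MPW} is
\begin{equation}\label{law1}
(u_1,u_2,u_3)=
\begin{cases}
\big(\psi_1(V_1,w_{xxx}(0)),\,0,\,0\big) & \text{on } I_1,\\
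\big(0,\,0,\,-\psi_2(V_2,v_{xxx}(L))\big) & \text{on } I_2,
\end{cases}
\end{equation}
where $\psi_1$ and $-\psi_2$ are the laws called $\kappa_1$ and $\kappa_3$ there.

\begin{lemma}\label{lem:psi}
For all $V\ge0$ and $\zeta\in\mathbb R$, the value $q=\psi_i(V,\zeta)$ satisfies
$F(q,\zeta)+A_iq^2\le-\mu_iV$.
\end{lemma}

We allow two choices of the parameters.
\begin{itemize}
\item \emph{The explicit tuning} is $\theta:=c$ and $A_1=A_2:=0$.

\item \emph{The tuning of \cite{MPW}} starts from a lower bound $\delta$ for the
eigenvalues of $\partial_x^4+3\lambda_1\partial_x^2$, with clamped ends, on both
sub-domains. By the Rayleigh principle, this means that
\begin{equation}\label{ray}
\|y_{xx}\|^2-3\lambda_1\|y_x\|^2\ge\delta\|y\|^2
\quad\text{for $y$ in $H^2_o(0,Y)$ or $H^2_o(Y,L)$}.
\end{equation}
Let $\delta_1:=(|\delta|-2\delta)/3$ and $\delta_2:=\delta_1+|\delta|\ge0$. On
the $i$-th sub-domain, let $p_i$ be the cubic that equals $0$ at $Y$, equals $1$
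at the other end, and has zero slope at both ends. The tuning is
\[
\theta:=\delta_1,\qquad
A_i:=2\|p_i''\|^2+\delta_2\|p_i\|^2+2\lambda_1\|p_i'\|^2 .
\]
\end{itemize}

\begin{remark}\label{rem:misprint}
We have corrected three misprints of \cite{MPW}. The law $\kappa_3$ needs the
minus sign in \eqref{law1} to satisfy the inequality for which it is designed;
this sign appears in \cite[(7)]{BMWP}. The last summand of $A_i$ is missing from
the thresholds in the statement of \cite[Lemma 6]{MPW}, although the proof uses
it. Finally, the variable of the cubic in \cite[Lemma 4]{MPW} should be
$(x-a)/(b-a)$.
\end{remark}

\begin{lemma}\label{lem:tune}
Under either tuning, and whenever $u_2=0$,
\[
Q(w)\le2\theta V_1+A_1u_1^2,\qquad Q(v)\le2\theta V_2+A_2u_3^2 .
\]
\end{lemma}

\begin{remark}
When $\theta\ge c$, Lemma \ref{lem:tune} is already contained in \eqref{bal}.
This covers the explicit tuning. It also covers the tuning of \cite{MPW} as soon
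as one sub-domain $(a,a+\ell)$ satisfies $\lambda_1\ell^2\ge2\pi^2$. Indeed, the
largest multiple $\omega$ of $2\pi/\ell$ with $\omega^2\le2\lambda_1$ then has
$\omega^2>\lambda_1/2$, and $y=1-\cos\omega(x-a)$ in \eqref{ray} gives
\[
\delta\le\omega^2(\omega^2-3\lambda_1)/3\le-5\lambda_1^2/12,
\]
so that $\delta_1=|\delta|>c$. In the remaining range, zero inputs already
stabilize both sub-domains \cite{LK}.
\end{remark}

\subsection{$\mathcal L^2$ Exponential Stability}

\begin{theorem}\label{thm1}
Let Assumption \ref{ass} hold, and consider $\Sigma$ under \eqref{bc} and
\eqref{law1}, with either tuning. Suppose that
\[
\sigma:=\frac1{2T}\min\big\{\alpha_1\bar T_1-2\theta\bar T_2,\
\alpha_2\bar T_2-2\theta\bar T_1\big\}>0 .
\]
Then the origin is $\mathcal L^2$ globally exponentially stable, in the sense
that every solution satisfies
\[
\|u(t)\|\le e^{(|\theta|+\sigma)T}e^{-\sigma(t-t_o)}\|u(t_o)\|
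\qquad\text{for all $t\ge t_o$ in $\dom u$}.
\]
\end{theorem}

The hypothesis of \cite[Theorem 1]{MPW} is $\alpha_1\bar T_1>2\delta_2\bar T_2$
and $\alpha_2\bar T_2>2\delta_2\bar T_1$. Since $\delta_2\ge\delta_1$, it implies
$\sigma>0$, so that theorem is included.

\begin{proof}
Insert Lemmas \ref{lem:psi} and \ref{lem:tune} into \eqref{bal}, and note that
$-F(u_3,\zeta)=F(-u_3,\zeta)$. This gives $\dot V_i\le2g_iV_i$, where
$g_i:=-\alpha_i/2$ on $I_i$ and $g_i:=\theta$ elsewhere. Each $g_i$ is
$T$-periodic, is at most $|\theta|$, and has mean at most $-\sigma$. The claim
follows from Lemma \ref{lem:per} and $\|u\|^2=2V_1+2V_2$.
\end{proof}

\section{Main Result 2: Control at $x=0$ and $x=Y$}\label{sec:two}

\subsection{Control Design}

Fix $\beta>0$ with $\beta^3\ge6\beta+3$; in particular, $\beta>1$. For $s\ge0$,
let
\[
\kappa_2(s,\zeta):=
\begin{cases}
-s\sign\zeta & \text{if } |\zeta|\ge2s^2,\\
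-\beta s & \text{otherwise}.
\end{cases}
\]
With $s_k:=\alpha_2^{1/3}V_2(t_{2k})$, the second controller of \cite{MPW} is
\begin{equation}\label{law2}
\begin{aligned}
&u_1=\psi_1(V_1,w_{xxx}(0)),\quad u_2=u_3=0 && \text{on } I_1,\\
&u_1=u_2=\kappa_2(s_k,v_{xxx}(Y)),\quad u_3=0 && \text{on } [t_{2k},t_{2k+1}).
\end{aligned}
\end{equation}
Since this law uses the sample $V_2(t_{2k})$, the domain of a closed-loop
solution contains $t_{2k}$ whenever it meets $[t_{2k},t_{2k+1})$.

\begin{lemma}\label{lem:kappa}
For all $s\ge0$ and $\zeta\in\mathbb R$, the value $q=\kappa_2(s,\zeta)$ belongs
to $\{s,-s,-\beta s\}$ and satisfies $F(q,\zeta)\le-s^3$.
\end{lemma}

\subsection{$\mathcal L^2$-Stability Analysis}

The notions used in \cite{MPW} refer to the state at arbitrarily late times, and
thus to complete solutions. Say that a statement holds \emph{for large gains} if
it holds for every large enough $\alpha_2$ and every $\alpha_1$ above a threshold
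that may depend on $\alpha_2$. The notions are the following.
\begin{itemize}
\item \emph{Practical semi-global attractivity} (PSGA). Given $R>\epsilon>0$, for
large gains, $\|u(t_o)\|\le R$ implies $\|u(t)\|\le\epsilon$ for some $t>t_o$.
\item \emph{Semi-global boundedness} (SGB). Given $R>0$, there is $\gamma>0$ such
that, for large gains, $\|u(t_o)\|\le R$ implies $\|u(t)\|\le\gamma$ for all
$t\ge t_o$.
\item \emph{Semi-global ultimate boundedness} (SGUB). There is $\gamma>0$ such
that, given $R>0$, for large gains, $\|u(t_o)\|\le R$ implies $\|u(t)\|\le\gamma$
for all large $t$.
\item \emph{Practical stability} (PS). There is $\chi\in\mathcal K$ such that,
given $\epsilon>0$, for large gains, $\|u(t)\|\le\chi(\|u(t_o)\|)+\epsilon$ for
all $t\ge t_o$.
\end{itemize}
The first three form the conclusion of \cite[Theorem 2]{MPW}, and the fourth is
left open there.

\begin{theorem}\label{thm2}
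Let Assumption \ref{ass} hold, and consider $\Sigma$ under \eqref{bc} and
\eqref{law2}, with either tuning. For each $\sigma>0$, there is $K>0$, depending
only on $(\sigma,\lambda_1,Y,\bar T_1,\bar T_2,\beta)$, such that, if
\begin{equation}\label{gain}
\alpha_1+2\theta\ge2(c+\sigma)T/\bar T_1\qquad\text{and}\qquad\alpha_2\ge1,
\end{equation}
then every complete solution satisfies
\begin{equation}\label{main}
\|u(t)\|\le Ke^{-\sigma(t-t_o)}\|u(t_o)\|+K\alpha_2^{-1/6}
\qquad\text{for all $t\ge t_o$ in $\dom u$}.
\end{equation}
In particular, PSGA, SGB, SGUB, and PS hold.
\end{theorem}

\subsection{Proof of Theorem \ref{thm2}}

Let $K_o:=e^{(c+\sigma)T}$ and $\rho:=e^{c\bar T_2}/\sqrt{\bar T_2}$.

\medskip\noindent\underline{Step 1: the right sub-domain.}
By \eqref{bal} and Lemma \ref{lem:kappa}, we have $\dot V_2\le2cV_2-s_k^3$ on
$[t_{2k},t_{2k+1})$. Multiply by $e^{-2c(t-t_{2k})}$ and integrate over this
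interval, which lies in $\dom u$ whenever it meets $\dom u$. We obtain
\[
0\le e^{-2c\bar T_2}V_2(t_{2k+1})\le V_2(t_{2k})-\rho^{-2}\alpha_2V_2(t_{2k})^3 .
\]
Since $|u_2|\le\beta s_k$ on this interval, it follows that
\begin{equation}\label{small}
V_2(t_{2k})\le\rho\,\alpha_2^{-1/2},\qquad
\sqrt Y\,|u_2|\le m:=\sqrt Y\beta\rho\,\alpha_2^{-1/6}.
\end{equation}
Moreover, $\dot V_2\le2cV_2$ on both $I_1$ and $I_2$. The interval $[t-T,t]$
contains either $t_o$ or some $t_{2k}\ge t_o$. Integrating from that instant, we
find
\begin{equation}\label{vbound}
\|v(t)\|\le K_o\big(e^{-\sigma(t-t_o)}\|v(t_o)\|+\sqrt{2\rho}\,\alpha_2^{-1/4}\big).
\end{equation}

\medskip\noindent\underline{Step 2: the left sub-domain while it is hidden.}
On $(t_{2k},t_{2k+1})$, the input $u_1=u_2$ is continuous and takes at most three
values, so it equals a constant $r$. The function $y=w-r$ vanishes at $0$ and at
$Y$, so the bracket in Lemma \ref{lem:energy} is zero. Hence, for
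$t_{2k}\le\tau\le t\le t_{2k+1}$,
\[
\|w(t)-r\|\le e^{c(t-\tau)}\|w(\tau)-r\| .
\]
By \eqref{small}, the constant function $r$ has norm at most $m$. Therefore,
\begin{equation}\label{hidden}
\|w(t)\|\le e^{c(t-\tau)}\big(\|w(\tau)\|+2m\big).
\end{equation}

\medskip\noindent\underline{Step 3: summation.}
Let $g:=c-\mu_1/2$ on $I_1$ and $g:=c$ on $I_2$. By \eqref{gain}, $g\le c$ and
the mean of $g$ is at most $-\sigma$. On $I_1$, \eqref{bal} and Lemma
\ref{lem:psi} give $\dot V_1\le2gV_1$, because $A_1\ge0$. Applying this
inequality and \eqref{hidden} in turn, we obtain
\[
\|w(t)\|\le\|w(t_o)\|\exp\int_{t_o}^tg+2m\sum_\tau\exp\int_\tau^tg ,
\]
where $\tau$ runs over $t_o$ and the instants $t_{2k}\in(t_o,t]$. These instants
are $T$ apart, so Lemma \ref{lem:per} yields
\[
\|w(t)\|\le K_o\Big(e^{-\sigma(t-t_o)}\|w(t_o)\|+\frac{4m}{1-e^{-\sigma T}}\Big).
\]
Adding \eqref{vbound} and using $\alpha_2^{-1/4}\le\alpha_2^{-1/6}$ proves
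\eqref{main}.

Finally, take $\sigma=1$. Then \eqref{main} gives SGB with $\gamma=K(R+1)$ and
SGUB with $\gamma=2K$. For $\alpha_2\ge\max\{1,(2K/\epsilon)^6\}$, it gives PSGA,
and PS with $\chi(s)=Ks$. \hfill$\blacksquare$

\begin{remark}\label{rem:exist}
Neither \cite{MPW} nor this paper proves that closed-loop solutions exist. For
\eqref{law2}, this is a real limitation. Step 1 shows that a solution with
$V_2(t_{2k})>\rho\,\alpha_2^{-1/2}$ cannot be continued to $t_{2k+1}$, since the
held sample would force $V_2$ to become negative. This is a property of the
controller, and it restricts \cite[Theorem 2]{MPW} and Theorem \ref{thm2} alike.
\end{remark}

\begin{remark}\label{rem:jumps}
Step 2 uses the continuity of $u_2$ between switching instants, as does
\cite[Lemma 10]{MPW}. One may wish to go beyond that setting and replace
$\{t_i\}$ in Definition \ref{def:sol} by any larger locally finite set, so that
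the feedback can change branch. The proof of Theorem \ref{thm1} is then
unchanged. Theorem \ref{thm2} remains true with $c$ replaced by
$c':=\frac12(\lambda_1+Y\beta\rho)^2$, whatever the number of jumps. This
extension, which is not used above, is proved at the end of the Appendix.
\end{remark}

\section{Conclusion and Future Work}

The two stability theorems of \cite{MPW} were derived from one energy balance and
a periodic scalar inequality. The argument gives an explicit tuning for the first
controller and, along complete solutions, practical stability for the second. In
view of Remark \ref{rem:exist}, a natural next step is to find laws with the same
sensing pattern for which complete solutions exist from all initial states.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:energy}}

We have $y_t=-(y+r)y_x-\lambda_1y_{xx}-y_{xxxx}$. Since $y_x$ vanishes at $a$
and $b$,
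\[
\langle y,y_{xx}\rangle=-\|y_x\|^2,\qquad
\langle y,y_{xxxx}\rangle=[yy_{xxx}]_a^b+\|y_{xx}\|^2 .
\]
Taking the inner product of the equation with $y$ gives the identity. The first
of these two relations also gives
\[
Q(z)=-\lambda_1\langle y,y_{xx}\rangle-\|y_{xx}\|^2
=c\|y\|^2-\big\|y_{xx}+\tfrac{\lambda_1}{2}y\big\|^2\le c\|y\|^2 .
\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma \ref{lem:per}}

Split $[\tau,t]$ into $n$ full periods and a remainder shorter than $T$. Then
$\int_\tau^tg\le-\sigma nT+MT$ and $nT\ge t-\tau-T$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:psi}}

If $|\zeta|\ge l_i(V)$, then $|q|\le V$ and $q\zeta=-V|\zeta|$, so
\[
F(q,\zeta)+A_iq^2\le V^3/3-Vl_i(V)+A_iV^2=-\mu_iV .
\]
Otherwise, $q\zeta\le q^2+l_i(V)^2$, and \eqref{kdef} applies.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:tune}}

For the explicit tuning, see \eqref{bal}. For the other one, we shorten the
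argument of \cite[Lemma 4]{MPW}. Let $(z,f)$ be $(w,u_1p_1)$ or $(v,u_3p_2)$, so
that $y:=z-f\in H^2_o$. Since $f$ is a cubic,
$\langle y_{xx},f_{xx}\rangle=\langle y,f_{xxxx}\rangle=0$, and therefore
$\|z_{xx}\|\ge\|y_{xx}\|$. By \eqref{ray},
\[
Q(z)\le2\lambda_1\|f_x\|^2+2\lambda_1\|y_x\|^2-\tfrac23\|y_{xx}\|^2
\le2\lambda_1\|f_x\|^2-\tfrac23\delta\|z-f\|^2 .
\]
Expanding the last square and using
$4|\langle z,f\rangle|\le\|z\|^2+4\|f\|^2$, we get
\[
Q(z)\le\delta_1\|z\|^2+\delta_2\|f\|^2+2\lambda_1\|f_x\|^2 ,
\]
which implies the claim. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:kappa}}

If $s=0$, then $q=0$. Let $s>0$. If $|\zeta|\ge2s^2$, then $q=\pm s$ and
$F(q,\zeta)\le s^3/3-2s^3\le-s^3$. Otherwise, $q=-\beta s$ and
$F(q,\zeta)\le(2\beta-\beta^3/3)s^3\le-s^3$. \hfill$\blacksquare$

\subsection{Proof of the Extension in Remark \ref{rem:jumps}}

We split the state as in \cite{ZZ}, and we bound the boundary-driven part mode by
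mode, as in \cite{KK}. Step 1 is unchanged. On an interval
$[\tau,t_{2k+1}]\subset[t_{2k},t_{2k+1}]$, the input $u_1=u_2$ is now a step
function with $\sqrt Y|u_2|\le m$.

Let $\mathcal A:=\partial_x^4$ with domain $H^4(0,Y)\cap H^2_o(0,Y)$. This
operator is positive and self-adjoint, and it has an orthonormal basis of
eigenfunctions $\phi_n$, with eigenvalues $\nu_n>0$. Let $h$ solve
$h_t=-\mathcal A(h-u_2)$ with $h(\tau)=0$. It is a finite combination of step
responses $1-e^{-(t-\tau_j)\mathcal A}1$, $t\ge\tau_j$. Hence, it is continuous
in $\mathcal L^2$, it is smooth between the jumps, and it has the same boundary
values and slopes as $w$. The coefficients $h_n:=\langle h,\phi_n\rangle$ obey
\[
\dot h_n=-\nu_n\big(h_n-u_2\langle1,\phi_n\rangle\big),\qquad h_n(\tau)=0 .
\]
Thus $|h_n|\le|\langle1,\phi_n\rangle|\sup|u_2|$, and Parseval's identity gives
$\|h\|\le m$.

The difference $y:=w-h$ lies in $H^2_o(0,Y)$ and solves
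$y_t+y_{xxxx}=-\lambda_1w_{xx}-(w^2/2)_x$. Since $\langle y_x,y^2\rangle=0$ and
$\sup|y_x|\le\sqrt Y\|y_{xx}\|$,
\begin{align*}
\frac12\frac{d}{dt}\|y\|^2+\|y_{xx}\|^2
&=-\lambda_1\langle y+h,y_{xx}\rangle+\langle y_x,h(y+h/2)\rangle\\
&\le(\lambda_1+\sqrt Ym)(\|y\|+m)\|y_{xx}\| .
\end{align*}
For $\alpha_2\ge1$, we have $(\lambda_1+\sqrt Ym)^2\le2c'$. Young's inequality
then gives
\[
\frac{d}{dt}\big(\|y\|^2+m^2\big)\le2c'\big(\|y\|^2+m^2\big).
\]
As $y(\tau)=w(\tau)$ and $\|w\|\le\|y\|+m$, inequality \eqref{hidden} holds with
$c'$ in place of $c$. Since $c'\ge c$, Step 3 applies with the same replacement.
\hfill$\blacksquare$

\end{document}
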